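# Optimal Approximation Guarantees for Channel Assignment in Uncooperative Spectrum Sharing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When adaptive users share spectrum with uncooperative legacy users, the traffic they can carry depends on which channels the legacy users occupy. Stahlbuhk, Shrader, and Modiano showed that choosing these channels is NP-complete and left the design of efficient heuristics open. We determine how good such heuristics can be, assuming $\mathrm P\ne\mathrm{NP}$. Suppose that each legacy user leaves a residual rate between $\theta$ and $1$ and may be time shared among at most $K$ channels. We measure the largest multiple of the adaptive demands that meets their sufficient stability conditions, relative to the best fixed assignment.

For arbitrary tuning sets, the best polynomial-time guarantee is exactly $K\theta/(K\theta+1-\theta)$. In the original problem, where $K=1$, no efficient algorithm has a better guarantee than an arbitrary assignment, even when each legacy user has at most three channels to choose from. If every legacy user can tune to every channel, there is a sharp threshold. For $K=\lceil\kappa\ln(1/\theta)\rceil$ and $\theta\to0$, the best guarantee is $\theta^{1-\kappa+o(1)}$ when $\kappa\le1$ and tends to one when $\kappa>1$. Here the running time is polynomial for each fixed $\theta$.

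## I. Introduction

Queue-based wireless schedulers rely on users that report their backlogs and follow instructions [1]. Legacy radios often do neither. Stahlbuhk, Shrader, and Modiano [2] showed that adaptive users can still exploit the slots that such radios leave empty. Their controller backs off after collisions and gives each transmission attempt to the longest eligible queue. It stabilizes every demand vector that satisfies a system of flow constraints.

These constraints depend on the placement of the legacy users. Deciding whether some placement supports given demands is NP-complete [2, Theorem 3]. The authors suggested greedy set-covering methods and left efficient heuristics to future work. Their reduction uses legacy users that transmit in every slot, so it does not settle what can be achieved when legacy loads are bounded away from one.

In this work, we answer that question. We also allow the controller to rotate each legacy user, as slowly as it wishes, among at most $K$ channels. The case $K=1$ is the problem of [2]. Let $\theta$ be a lower bound on the rate that a legacy user leaves on its channel. Assuming $\mathrm P\ne\mathrm{NP}$, we prove two results.

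- For arbitrary tuning sets, the best guarantee relative to the optimal fixed assignment is $K\theta/(K\theta+1-\theta)$. Theorem 1 also gives the exact answer for every bound on the size of the tuning sets.
- For fully tunable legacy users, $(1+o(1))\ln(1/\theta)$ channels per user are necessary and sufficient for any fixed guarantee in $(0,1)$ as $\theta\to0$ (Theorem 2).

Thus tuning restrictions have an exponential cost. If legacy loads can be as high as $\bar\lambda\to1$, guaranteeing half of the optimum takes about $4/(1-\bar\lambda)^2$ channels per user in general. With full tuning it takes about $2\ln(1/(1-\bar\lambda))$.

The closest problem we know of is heterogeneous capacitated $k$-center [3], in which given capacities are placed at facilities. At a fixed radius it is essentially our fully tunable problem with $K=1$. The general algorithms of [3] enlarge the radius, which here would give adaptive users channels they cannot use. Our objective is also related to max-min allocation for individuals [4] and for groups [5].

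Several of our tools come from earlier work. The rounding in Theorem 1 follows the sorted rounding of Shmoys and Tardos [6], and the matching hardness rests on a coloring theorem of Guruswami and Lee [7]. The hardness in Theorem 2 adapts Feige's set system [8], with constant parameters as in Trevisan [9]. Its algorithm uses Wolsey's greedy covering [10], the layered network of Federgruen and Groenevelt [11], and a packing rule in the style of Gonzalez and Sahni [12]. Enumerating a few elements in order to handle several submodular objectives appears in [13]. The new parts are a gadget that meets the rounding loss exactly, and a greedy procedure that respects the time budget of every rate class without losing the leading constant in $\ln(1/\theta)$.

Section II defines the problem. Section III treats limited tuning sets, and Section IV treats full tuning. Three lemmas are proved in the appendices.

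## II. Problem Setup

### A. Network Composition

There are $N$ adaptive users, $M$ collision channels, and $M$ legacy users. Adaptive user $i$ has arrival rate $d_i>0$ and may use any subset of the channels $J(i)$ at once. Legacy user $\ell$ has Bernoulli arrivals of rate $\lambda_\ell$ and transmits whenever it has a packet. It can be placed on any channel in its *tuning set* $CH(\ell)$. A vacant channel is represented by a legacy user of rate zero.

The back-off policy of [2, Theorem 1] keeps user $\ell$ stable and gives the adaptive users the *residual rate*

$$
c_\ell=\begin{cases}1-2\lambda_\ell,&\lambda_\ell\le1/3,\\ (1-\lambda_\ell)^2/(4\lambda_\ell),&\lambda_\ell>1/3.\end{cases}
$$

We assume that $c_\ell\in[\theta,1]$ for a fixed rational $\theta\in(0,1)$, which amounts to an upper bound on the legacy loads. The numbers $c_\ell$ and $d_i$ are rational inputs. Both theorems depend on the single-channel policy only through the $c_\ell$.

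### B. Assignments and Plans

An *assignment* places the legacy users on distinct channels within their tuning sets. We assume that one exists. A *plan* is a doubly stochastic matrix $x$ with $x_{\ell j}=0$ for $j\notin CH(\ell)$. By Birkhoff's theorem, it is a time sharing of assignments. It is a *$K$-plan* if each row has at most $K$ nonzero entries, so the $1$-plans are the assignments.

Under $x$, channel $j$ has rate $\mu_j(x)=\sum_\ell c_\ell x_{\ell j}\ge\theta$. Let $\operatorname{val}(x)$ be the largest $\alpha$ for which there are $\rho_{ij}\ge0$ with

$$
\sum_{j\in J(i)}\rho_{ij}\ge\alpha d_i\quad\forall i,\qquad
\sum_{i:\,j\in J(i)}\rho_{ij}\le\mu_j(x)\quad\forall j. \tag{1}
$$

This value is computable by linear programming. The problem of [2] asks whether some assignment has value at least one. For plans, the value has the following meaning.

**Lemma 1.** *Let $x$ be a rational plan, and suppose that retuning takes no time. Under any periodic schedule of assignments with time fractions $x$, the network with adaptive rates $\operatorname{val}(x)d_i$ can be made rate stable.*

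The proof is in Appendix A. The period may be arbitrarily long, so retuning may be arbitrarily rare.

### C. Objective

Let $\mathrm{OPT}$ be the largest value of an assignment. An algorithm has *guarantee* $r$ if it always returns a $K$-plan of value at least $r\cdot\mathrm{OPT}$.

Let $R_{K,\Delta}(\theta)$ be the supremum of the guarantees of deterministic polynomial-time algorithms on instances with $|CH(\ell)|\le\Delta$ for all $\ell$. Define $R_K^{\rm full}(\theta)$ likewise for instances in which every tuning set contains all channels. The parameters $K$ and $\theta$ are constants in these definitions.

Both quantities are at least $\theta$, because every assignment gives every channel a rate in $[\theta,1]$. Both are at most one, because all plans have the same value when the $c_\ell$ are equal.

## III. Legacy Users with Limited Tuning Sets

**Theorem 1.** *Assume $\mathrm P\ne\mathrm{NP}$. For every integer $K\ge1$ and every $\Delta\in\{1,2,\dots,\infty\}$,*

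$$
R_{K,\Delta}(\theta)=
\begin{cases}
1,&\Delta\le K,\\[2pt]
\dfrac{2\theta}{1+\theta},&K=1,\ \Delta=2,\\[8pt]
\dfrac{K\theta}{K\theta+1-\theta},&\text{otherwise.}
\end{cases}
$$

*Each value is attained by an algorithm. The upper bounds hold even when $c_\ell\in\{\theta,1\}$, the demands are equal, and the sets $J(i)$ are disjoint.*

For example, legacy loads of at most $1/3$ give $\theta=1/3$. The best guarantee for arbitrary tuning sets is then $K/(K+2)$, so a guarantee of $90\%$ requires $K\ge18$.

### A. Lower Bound on the Guarantee

Maximize $\alpha$ subject to (1) over all plans. This linear program gives a plan $x$ with $\operatorname{val}(x)\ge\mathrm{OPT}$. If $\Delta\le K$, it is already a $K$-plan.

For the general case, order the users so that $c_1\ge\dots\ge c_M$. For each channel $j$, form a directed path $(j,1)\to\dots\to(j,M)$ whose last node absorbs $K$ units of flow. User $\ell$ supplies $K$ units and has an arc to $(j,\ell)$ for each $j\in CH(\ell)$. Require the arc leaving $(j,m)$ to carry at least $\lfloor K\sum_{\ell\le m}x_{\ell j}\rfloor$.

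The matrix $Kx$ defines a feasible flow, so an integral feasible flow can be found in polynomial time. Divide its user arcs by $K$ to obtain a $K$-plan $y$. Summation by parts gives

$$
\mu_j(y)=c_M+\sum_{m<M}(c_m-c_{m+1})\sum_{\ell\le m}y_{\ell j}
\ \ge\ \mu_j(x)-\frac{1-\theta}{K}.
$$

Since $\mu_j(y)\ge\theta$, we get $\mu_j(x)\le\bigl(1+\frac{1-\theta}{K\theta}\bigr)\mu_j(y)$. Scaling the variables in (1) proves the third guarantee.

Now let $K=1$ and $\Delta=2$. Keep the entries of $x$ that equal one, and delete their rows and columns. Each remaining row has two positive entries. Each remaining column has at least two, and hence exactly two. The remaining support is therefore a union of even cycles with alternating weights $\beta$ and $1-\beta$.

On each cycle choose a matching whose weights are at least $1/2$. The resulting assignment $y$ satisfies

$$
\mu_j(x)\le\frac{\mu_j(y)+1}{2}\le\frac{1+\theta}{2\theta}\,\mu_j(y),
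$$

which proves the second guarantee.

### B. Upper Bound on the Guarantee

We use the following result.

**Fact 1** (Guruswami and Lee [7]). *For all fixed $Q,k\ge2$, it is NP-hard to distinguish the following cases for a $Qk$-uniform hypergraph $(V,E)$.*

- *Yes: some $k$-coloring of $V$ uses every color at least $Q-1$ times in every hyperedge.*
- *No: every $k$-coloring of $V$ has a monochromatic hyperedge.*

We attach to each vertex a gadget with $k$ chains of channels. Its assignments can favor each chain almost a $1/K$ fraction of the time, but every $K$-plan neglects some chain entirely. The neglected chains define a coloring.

Fix $p\ge1$ and put $k=pK+1$. For $1\le r\le p$, let $W_r=\{(r-1)K,\dots,rK\}$. The gadget has the following parts.

- For each $q\in\{0,\dots,k-1\}$, *chain* $q$ consists of channels $(q,0),\dots,(q,2|E|)$. There are also $p$ *parking channels*.
- Each channel $(q,h)$ has a *resident* legacy user. Its residual rate is $1$ for even $h$ and $\theta$ for odd $h$. If $h<2|E|$, its tuning set is $\{(q,h),(q,h+1)\}$.
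- The resident of $(q,2|E|)$ may use that channel, or parking channel $r$ whenever $q\in W_r$.
- There are $p$ further legacy users, the *selectors*, of residual rate $1$. Selector $r$ has tuning set $\{(q,0):q\in W_r\}$.

The $|E|$ odd-numbered channels of a chain are its *taps*, and we label them by the hyperedges. Each $q$ lies in at most two sets $W_r$. Hence all tuning sets have size at most $\max\{K+1,3\}$, and at most two when $K=p=1$.

**Lemma 2.** *The gadget has $k$ assignments such that, for each chain, exactly $p$ of them give rate $1$ to all of its taps. In every $K$-plan, some chain has rate $\theta$ on all of its taps.*

*Proof.* For $u\in\{0,\dots,k-1\}$, send selector $r$ to chain

$$
q_r(u)=\left\lfloor\frac{(r-1)k+u}{p}\right\rfloor .
$$

The fraction is at least $(r-1)K$ and at most $rK+(r-1)/p$, so $q_r(u)\in W_r$. For fixed $u$ these chains are distinct, since $k>p$. Move every resident of chain $q_r(u)$ forward, the last one to parking channel $r$, and leave the other residents in place. This is an assignment in which exactly the selected chains have taps of rate $1$. As $(r,u)$ varies, $(r-1)k+u$ takes each value $0,\dots,pk-1$ once. Each chain is therefore selected for exactly $p$ values of $u$.

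In a $K$-plan, the selectors visit at most $pK<k$ chains. The first channel of an unvisited chain must be occupied by its resident at all times. By induction along the chain, so must all its other channels. Its taps thus have rate $\theta$. ∎

*Proof of Theorem 1.* Only the upper bounds for $\Delta>K$ remain. Given a hypergraph from Fact 1, take one gadget for each vertex. For every $e\in E$ and every $q$, create an adaptive user $(e,q)$ with demand $Qk$. Its $Qk$ channels are the taps labeled $e$ on chain $q$ in the gadgets of the vertices of $e$. These channel sets are disjoint. The value of a plan is therefore the minimum, over adaptive users, of the average rate of the user's channels.

In the Yes case, use the $u$th assignment of Lemma 2 at every vertex of color $u$. Each adaptive user then has at least $p(Q-1)$ channels of rate $1$, so

$$
\mathrm{OPT}\ge\theta+(1-\theta)\,\frac{p}{pK+1}\cdot\frac{Q-1}{Q}. \tag{2}
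$$

In the No case, take any $K$-plan. Color each vertex by a chain of its gadget whose taps all have rate $\theta$. Some hyperedge $e$ is monochromatic, say in color $q$. All channels of user $(e,q)$ have rate $\theta$, so the plan has value $\theta$.

Any guarantee exceeding $\theta$ divided by the right side of (2) would distinguish the two cases. Letting $p$ and $Q$ grow gives the bound $K\theta/(K\theta+1-\theta)$ for $\Delta\ge\max\{K+1,3\}$. Taking $K=p=1$ and letting $Q$ grow gives $2\theta/(1+\theta)$ for $\Delta=2$. ∎

## IV. Fully Tunable Legacy Users

We now let every legacy user tune to every channel, as in the reduction of [2].

**Theorem 2.** *Assume $\mathrm P\ne\mathrm{NP}$. Fix $\kappa>0$ and let $K=\lceil\kappa\ln(1/\theta)\rceil$. As $\theta\to0$,*

$$
R_K^{\rm full}(\theta)=
\begin{cases}
\theta^{\,1-\kappa+o(1)},&\kappa\le1,\\
1-o(1),&\kappa>1.
\end{cases}
$$

The theorem follows from two bounds, in which $C$ is an absolute constant.

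**Proposition 1.** *Fix rational $\epsilon\in(0,1/10]$ and $\zeta\in(0,1)$, and let $T=1+\lceil\epsilon^{-1}\ln(1/\theta)\rceil$. If*

$$
K\ge(1+C\epsilon)\ln(1/\zeta)+C\epsilon^{-2}\ln(T/\epsilon), \tag{3}
$$

*then $R_K^{\rm full}(\theta)\ge(1-9\epsilon)\,\theta/(\theta+\zeta)$.*

**Proposition 2.** *If $\mathrm P\ne\mathrm{NP}$, then $R_K^{\rm full}(\theta)\le(K+2)^Ce^K\theta$ for all $K$ and $\theta$.*

In particular, for $K=1$, full tuning improves the guarantee $\theta$ by at most an absolute constant factor.

*Proof of Theorem 2.* Fix $\kappa'\in(0,\kappa)$ and any sufficiently small $\epsilon$, so that $(1+C\epsilon)\kappa'<\kappa$. Take a rational $\zeta\in[\theta^{\kappa'}/2,\theta^{\kappa'}]$. Since $\ln T=O(\ln\ln(1/\theta))$, condition (3) holds for small $\theta$.

If $\kappa>1$, choose $\kappa'>1$. The bound of Proposition 1 then tends to $1-9\epsilon$, and $\epsilon$ is arbitrarily small. If $\kappa\le1$, that bound is at least $\theta^{1-\kappa'}/20$ for every $\kappa'<\kappa$, and Proposition 2 gives the matching exponent. ∎

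### A. Lower Bound on the Guarantee

We group legacy users into classes of similar residual rate and greedily choose channels for each class. A class has two budgets: its total time, and the number of channels it visits. We will see that a few early choices use nearly all of its time. The remaining choices use nearly all of its visits but almost no time.

Throughout, set

$$
A=4T^2/\epsilon^2,\qquad\delta=\epsilon/T,\qquad n_0=\lceil A^2/(\epsilon\zeta)\rceil .
$$

#### 1) Rate Classes

We may assume $\mathrm{OPT}>0$. The value of any assignment determines $\mathrm{OPT}$ within a factor $1/\theta$. By trying a constant number of scalings of the demands, we may therefore assume $1\le\mathrm{OPT}\le1+\epsilon$.

Consider the legacy users whose residual rate is at least $1-\epsilon$ times the largest remaining rate. If there are fewer than $n_0$ of them, set them aside and repeat. At most $Tn_0$ users are set aside. Guess their channels in an optimal assignment and *pin* them there. If no users remain, we are done.

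We analyze the run in which all guesses are correct. The other runs are stopped at the same polynomial time bound, and the best $K$-plan found is returned.

Order the remaining users so that $c_1\ge c_2\ge\cdots$. Starting from $P_0=0$, define

$$
\gamma_t=c_{P_{t-1}+1},\quad
P'_t=\#\{\ell:c_\ell\ge(1-\epsilon)\gamma_t\},\quad
P_t=\lceil(1+\epsilon)P'_t\rceil,\quad
n_t=P_t-P_{t-1}.
$$

Stop at the first index $h$ for which $P_h$ is at least the number of remaining users. We regard class $t$ as $n_t$ idealized users of rate $\gamma_t$. Since $\gamma_{t+1}<(1-\epsilon)\gamma_t$, we have $h\le T$. Since $P'_t>P_{t-1}$ and $P'_t\ge n_0$,

$$
n_t\ge\epsilon P'_t\ge A^2/\zeta,\qquad P_t\le(1+2\epsilon)P'_t\le2n_t/\epsilon. \tag{4}
$$

#### 2) A Layered Flow Network

Let $w_s=\gamma_s-\gamma_{s+1}$, with $\gamma_{h+1}=0$. Build a network with the following arcs.

- The source has an arc of capacity $d_i$ to adaptive user $i$, which has uncapacitated arcs to $J(i)$.
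- A pinned channel has an arc to the sink whose capacity is its residual rate.
- Each other channel $j$ has an arc of capacity $w_s$ to a *layer* node $s$, for $1\le s\le h$. These arcs are initially closed.
- Layer $s$ has an arc of capacity $P_sw_s$ to the sink.

An *item* $(j,t)$ of class $t$ opens all arcs $(j,s)$ with $s\ge t$. Their total capacity is $\gamma_t$. For a set $S$ of items, let $D(S)$ be the total demand minus the maximum flow.

If the optimal assignment puts a user with index in $(P_{t-1},P_t]$ on channel $j$, take the item $(j,t)$. The resulting set $O$ has at most $n_t$ items of class $t$ and opens at most $P_s$ arcs into layer $s$. Hence $D(O)=0$.

For $U\subseteq\{1,\dots,h\}$, let $F_U(S)$ be the maximum flow when the layers in $U$ are merged with the sink and the other layers are deleted. Put

$$
\phi_U(S)=\sum_i d_i-F_U(S)-\sum_{s\notin U}P_sw_s .
$$

Classifying cuts by the layers on their sink side gives $D(S)=\max_U\phi_U(S)$. Thus the potential

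$$
\Psi(S)=\Bigl(\sum_U\phi_U(S)_+^{\,T}\Bigr)^{1/T},\qquad v_+=\max\{v,0\},
$$

satisfies $D\le\Psi\le2D$.

#### 3) The Greedy Procedure

Start with $S=\emptyset$ and work in rounds until $\Psi=0$. According to the value of $\Psi$ at the start of a round, class $t$ is

$$
\begin{array}{ll}
\textit{dormant}&\text{if }\Psi>A\gamma_tn_t,\\
\textit{heavy}&\text{if }\gamma_tn_t/A<\Psi\le A\gamma_tn_t,\\
\textit{light}&\text{if }\zeta\gamma_tn_t/A<\Psi\le\gamma_tn_t/A,\\
\textit{free}&\text{if }\Psi\le\zeta\gamma_tn_t/A.
\end{array}
$$

In the round, first add all items of the free classes. Then, for each heavy or light class $t$, make $\lceil\delta n_t\rceil$ successive choices, each adding an item of that class that decreases $\Psi$ the most. An item is called heavy, light, or free according to the status of its class when it is first added.

**Lemma 3.** *Each round multiplies $\Psi$ by at most $e^{-(1-2\epsilon)\delta}$.*

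The proof is in Appendix B. Initially $\Psi\le2M$. Once $\Psi\le\theta$, all classes are free by (4), and the next round ends the procedure. There are therefore $O(\log M)$ rounds.

By (4), $\lceil\delta n_t\rceil\le(1+\epsilon)\delta n_t$. Lemma 3 then shows that class $t$ has at most

$$
O(\ln A)\,n_t\ \text{ heavy items}\quad\text{and}\quad
\Bigl(\frac{1+\epsilon}{1-2\epsilon}\ln\frac1\zeta+1\Bigr)n_t\ \text{ light items}. \tag{5}
$$

Throughout the procedure, maintain a maximum flow by augmenting along shortest paths. The final flow carries all the demand. Let $\Lambda_j$ be its load on channel $j$, and credit each arc $(j,s)$ to the first item that opened it.

An augmenting path enters each layer at most once. Consequently, the arcs that are closed when the deficit is $D$ carry a total of at most $TD$ at the end. The light and free items of class $t$ are thus credited with total flow at most $T\gamma_tn_t/A$. Its free items alone are credited with at most $T\zeta\gamma_tn_t/A$.

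*Discard* every free item credited with at most $\zeta/T$. This ignores at most $\zeta$ of the load on each channel. It leaves at most $T^2n_t/A\le n_t$ free items of class $t$.

#### 4) From the Flow to a Plan

For an unpinned channel $j$, let $t(j)$ be the smallest class index among its heavy items, or $h+1$ if it has none. Let $a_j$ be the flow on its arcs $(j,s)$ with $s\ge t(j)$. The next lemma supplies these loads by time sharing. In it, $z_{tj}$ is the fraction of time that class $t$ occupies channel $j$.

**Lemma 4.** *There is a matrix $z\ge0$ with*

$$
\sum_tz_{tj}\le1,\qquad\sum_jz_{tj}\le n_t,\qquad\sum_t\gamma_tz_{tj}\ge(1-\epsilon)a_j,
$$

*such that $z_{tj}>0$ only if $t(j)\le h$ and $P_t>\epsilon P_{t(j)}$.*

The proof is in Appendix C. Such a matrix can be found by linear programming.

*Proof of Proposition 1.* By (4) and (5), the number of nonzero entries in row $t$ of $z$ is at most

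$$
\sum_{s:\,P_s<P_t/\epsilon}O(\ln A)\,n_s=O(\epsilon^{-2}\ln A)\,n_t .
$$

We next add the remaining loads. For an undiscarded item $(j,t)$ with $t<t(j)$, let $f_{jt}$ be the flow on its credited arcs $(j,s)$ with $s<t(j)$. Set $f_{jt}=0$ in all other cases. Items with $t<t(j)$ are light or free, and

$$
a_j+\sum_tf_{jt}\ge\Lambda_j-\zeta,\qquad
a_j+\sum_{t'\ge t}f_{jt'}\le\gamma_t\quad(t<t(j)). \tag{6}
$$

The second inequality holds because its left side counts flow on distinct arcs $(j,s)$ with $s\ge t$.

For $t=t(j)-1,\dots,1$, multiply column $j$ by $1-\beta$ and add $\beta$ to $z_{tj}$, where $\beta=\min\{1,f_{jt}/(\epsilon\gamma_t)\}$. Suppose that before this step the column has rate at least $(1-\epsilon)B$, where $B=a_j+\sum_{t'>t}f_{jt'}\le\gamma_t$. If $\beta<1$, its new rate is at least

$$
(1-\beta)(1-\epsilon)B+\beta\gamma_t\ge(1-\epsilon)B+f_{jt}.
$$

If $\beta=1$, its new rate is $\gamma_t\ge B+f_{jt}$. By induction and (6), the final matrix satisfies

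$$
\sum_t\gamma_tz_{tj}\ge(1-\epsilon)(\Lambda_j-\zeta).
$$

Its column sums are still at most one. The sum of row $t$ has grown by at most $Tn_t/(\epsilon A)\le\epsilon n_t$. That row has at most $K_1n_t$ nonzero entries, where

$$
K_1=\frac{1+\epsilon}{1-2\epsilon}\ln\frac1\zeta+O(\epsilon^{-2}\ln A).
$$

We now pass from classes to users. In order of decreasing rate, give class $t$ the next $\lfloor(1-2\epsilon)n_t\rfloor\ge(1-3\epsilon)n_t$ users. Since $(1-2\epsilon)P_t\le P'_t$, these users exist and have residual rate at least $(1-\epsilon)\gamma_t$.

Cut each positive entry $z_{tj}$ into $\lceil z_{tj}/\epsilon\rceil$ equal pieces. Deal the pieces of row $t$ cyclically, in decreasing order of size, to the users of class $t$. Each user receives at most $1+(K_1+2/\epsilon)/(1-3\epsilon)$ pieces. The users' totals differ by at most $\epsilon$, so each total is at most $\epsilon+(1+\epsilon)/(1-3\epsilon)$. Multiply all pieces by $1-6\epsilon$. This gives a square matrix on the unpinned users and channels, with row sums at most $1$ and column sums at most $1-6\epsilon$.

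To make it doubly stochastic, lay the row deficits end to end on a line. Lay the column deficits on the same line, and add each overlap to the corresponding entry. Every column deficit is at least $6\epsilon$, so each row gains at most $2+1/(6\epsilon)$ entries. Together with the pinned users, we obtain a plan $x$, which is a $K$-plan under (3).

Finally, every channel has $\mu_j(x)\ge(1-8\epsilon)(\Lambda_j-\zeta)$ and $\mu_j(x)\ge\theta$. Therefore

$$
\mu_j(x)\ge(1-8\epsilon)\frac{\theta}{\theta+\zeta}\,\Lambda_j .
$$

The loads $\Lambda_j$ carry all the demand and $\mathrm{OPT}\le1+\epsilon$, so the guarantee follows. ∎

### B. Upper Bound on the Guarantee

A *label cover* instance is a biregular bipartite graph on $X\cup Y$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $\sigma$ satisfies $e=(u,v)$ if $\pi_e(\sigma(u))=\sigma(v)$.

**Fact 2** ([8], [14]). *There is a constant $C_0$ such that, for every fixed $\eta\in(0,1/2]$, it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than an $\eta$ fraction of the edges, even when $|\Sigma|\le\eta^{-C_0}$.*

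*Proof of Proposition 2.* Take $\eta=(K+2)^{-7}$, $m=K+1$, and $n=|X|$. The channels are the pairs in $X\times\Sigma$. There are $n$ legacy users of residual rate $1$, and all the others have residual rate $\theta$.

Create an adaptive user for each tuple $(v,e_1,\dots,e_m,g)$. Here $v\in Y$, the $e_r=(u_r,v)$ are edges at $v$ with repetitions allowed, and $g:\Sigma\to\{1,\dots,m\}$. The user may access channel $(u_r,\tau)$ whenever $g(\pi_{e_r}(\tau))=r$. The demands are equal and sum to $n$. For fixed $K$, this instance has polynomial size.

Suppose that $\sigma$ satisfies every edge. Put the rate-one users on the channels $(u,\sigma(u))$. Serve each adaptive user on $(u_r,\sigma(u_r))$, where $r=g(\sigma(v))$. By biregularity, each of these channels has load one. Hence $\mathrm{OPT}\ge1$.

Now suppose that no labeling satisfies more than an $\eta$ fraction of the edges, and take any $K$-plan. Let $L_u$ be the set of labels $\tau$ such that a rate-one user visits $(u,\tau)$. Then $\sum_u|L_u|\le Kn$.

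Choose an adaptive user uniformly and let $Z=\sum_r|L_{u_r}|$. Since $E[Z]\le K(K+1)$, the event $Z\le K(K+2)$ has probability at least $1/(K+2)$. We claim that, with probability at least $1/(2(K+2))$, this event holds and the sets $\pi_{e_r}(L_{u_r})$ are pairwise disjoint.

Suppose not. By symmetry among the $\binom m2$ pairs, with probability at least $1/(K(K+1)(K+2))$ we have $Z\le K(K+2)$ and the first two sets intersect. Label each $u$ uniformly from $L_u$. Independently, label each $v$ by choosing a uniform edge $(u',v)$ and projecting a uniform element of $L_{u'}$. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least

$$
\frac1{K(K+1)(K+2)}\cdot\frac1{K^2(K+2)^2}>\eta,
$$

a contradiction. This proves the claim.

Fix edges for which the event in the claim holds. The adaptive user has no visited channel exactly when $g$ avoids one prescribed value at each of at most $Z$ distinct labels. This has probability at least $(1-1/m)^{K(K+2)}\ge e^{-K-2}$.

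Thus users with total demand at least $ne^{-K-2}/(2(K+2))$ have only channels of rate $\theta$. There are at most $n|\Sigma|$ such channels. The value of the plan is therefore at most

$$
2(K+2)e^{K+2}|\Sigma|\,\theta\le(K+2)^{7C_0+4}e^K\theta .
$$

Any larger guarantee would distinguish the two cases of Fact 2. ∎

## V. Conclusion

Assuming $\mathrm P\ne\mathrm{NP}$, we found the exact approximability of the uncooperative user assignment problem with bounded legacy loads, and of its extension to $K$ channels per legacy user. With arbitrary tuning sets, no efficient method for choosing a fixed assignment improves on the worst-case guarantee of an arbitrary one. With full tuning, the greedy approach suggested in [2] can be made asymptotically optimal once $K$ exceeds $\ln(1/\theta)$ by any fixed factor greater than one.

Two questions remain for full tuning. We have not determined the exact guarantee at fixed $K$ and $\theta$. Also, the enumeration in Section IV makes the exponent of the running time grow as $\theta$ decreases, and it would be useful to remove this dependence.

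## Appendix A

*Proof of Lemma 1.* Take $\rho$ from (1) with $\alpha=\operatorname{val}(x)$. Run one copy of the back-off policy of [2] for each legacy user, following that user from channel to channel. This policy attempts a transmission with a fixed probability in every slot that does not follow a collision, using dummy packets if needed. Give each attempt on channel $j$ to user $i$ with probability proportional to $\rho_{ij}$. Suppress attempts on channels where all $\rho_{ij}$ vanish.

Attach the policy's coin tosses to the legacy packets, for their first transmissions, and to the slots, for use when the legacy queue is empty. A packet takes two slots if it meets an attempt and one slot otherwise. Suppression only shortens these service times. Hence each legacy queue is dominated by a reference queue without suppression, and is empty whenever that queue is.

The reference system is a positive recurrent Markov chain in which adaptive successes have frequency $c_\ell$ [2]. It is aperiodic, because the empty state can repeat. Its successes therefore have the same frequency in each residue class modulo the period of the schedule.

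Each unsuppressed channel $j$ thus offers a set of successful slots of density $\mu_j(x)$. By the strong law, these slots give user $i$ a service rate of at least $\alpha d_i$. A queue whose long-run service rate is at least its arrival rate is rate stable [15], and additional service preserves this. ∎

## Appendix B

*Proof of Lemma 3.* The maximum flow into a set of sinks is a monotone submodular function of that set [16]. Giving each arc into $U$ its own sink shows that $F_U$ is monotone and submodular in the items. An item of class $t$ increases it by at most $\gamma_t$. Since $v\mapsto v_+^T$ is convex and nondecreasing, the gain

$$
G(e\mid S)=\Psi(S)^T-\Psi(S\cup\{e\})^T
$$

is nonincreasing in $S$.

Let $\Psi$ and $\Psi'$ be the potentials at the start and end of a round, and let $S'$ be the final item set. Let $O'$ contain the items of $O$ whose classes are heavy or light in this round. Each greedy choice in class $t$ gains at least $G(e\mid S')$ for every item $e$ of that class. Since $O$ has at most $n_t$ such items,

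$$
\Psi^T-\Psi'^{\,T}\ge\delta\sum_{e\in O'}G(e\mid S'). \tag{7}
$$

Put $b=T\Psi/A$ and fix $U$. Write $\phi=\phi_U(S')$ and $m_e=\phi-\phi_U(S'\cup\{e\})$. The items of $O$ in free classes already belong to $S'$. Those in dormant classes can together lower $\phi_U$ by at most $\sum_{t\text{ dormant}}\gamma_tn_t\le b$. As $\phi_U(O)\le0$, submodularity gives

$$
\sum_{e\in O'}m_e\ge\phi-b .
$$

If class $t$ is heavy or light, (4) gives $\Psi>A\gamma_t$. Hence $m_e\le b$ for every $e\in O'$. By convexity,

$$
\sum_{e\in O'}\bigl(\phi_+^T-(\phi-m_e)_+^T\bigr)
\ge T(\phi-b)_+^{T-1}\sum_{e\in O'}m_e\ge T(\phi-b)_+^T .
$$

Sum over the at most $2^T$ sets $U$. Minkowski's inequality and (7) yield

$$
\Psi^T-\Psi'^{\,T}\ge\epsilon\,(\Psi'-2b)_+^T .
$$

If $\Psi'<\Psi/2$, the lemma is immediate. Otherwise $2b\le4T\Psi'/A$, and $(1-4T/A)^T\ge1-\epsilon$. Then

$$
\Psi^T\ge\bigl(1+\epsilon(1-\epsilon)\bigr)\Psi'^{\,T}\ge e^{\epsilon(1-2\epsilon)}\Psi'^{\,T}.
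$$

Taking $T$th roots completes the proof. ∎

## Appendix C

*Proof of Lemma 4.* Channels with $t(j)=h+1$ have $a_j=0$ and receive zero columns. Represent the time of class $t$ by the interval $(P_{t-1},P_t]$. The function

$$
H=\sum_sw_s\mathbf 1_{(0,P_s]}
$$

equals $\gamma_t$ on this interval and vanishes beyond $P_h$.

We give the other channels disjoint subsets of $(0,\infty)$, each of length one, in decreasing order of $t(j)$. At any stage, let $H_t$ be $H$ restricted to the unused part of $(\epsilon P_t,\infty)$, with the gaps closed up and the origin moved to the left end. We maintain the following invariant for every $t$: each set $I$ of unprocessed channels with $t(j)\ge t$ satisfies

$$
(1-\epsilon)\sum_{j\in I}a_j\le\int_0^{|I|}H_t . \tag{8}
$$

Initially, the layer capacities show that the left side is at most

$$
(1-\epsilon)\sum_{s\ge t}w_s\min\{|I|,P_s\}
\le\sum_{s\ge t}w_s\min\{|I|,P_s-\epsilon P_t\}
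\le\int_0^{|I|}H_t .
$$

Let $j$ be the next channel. By (8), the first unit window of $H_{t(j)}$ has integral at least $(1-\epsilon)a_j$, while distant windows have integral zero. By continuity, some unit window has integral exactly $(1-\epsilon)a_j$. Give this window to $j$.

For each $t\le t(j)$, the same set is a window $[u,u+1]$ of $H_t$. If $|I|\le u$, its removal does not change the right side of (8). If $|I|>u$, that side becomes

$$
\int_0^{|I|+1}H_t-(1-\epsilon)a_j,
$$

and the invariant follows from the old inequality for $I\cup\{j\}$. For $t>t(j)$, no channels remain to be checked.

Finally, let $z_{tj}$ be the length of the part of channel $j$'s set that lies in $(P_{t-1},P_t]$. The sets are disjoint, have length one, and have the prescribed integrals, which gives the three inequalities. Channel $j$'s set lies to the right of $\epsilon P_{t(j)}$, which gives the support condition. ∎
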